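\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cf}{\mathrm{conf}}
\newcommand{\nai}{\mathrm{naiv}}
\newcommand{\adm}{\mathrm{adm}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\stab}{\mathrm{stab}}
\newcommand{\semi}{\mathrm{semi}}
\newcommand{\stag}{\mathrm{stag}}
\newcommand{\pref}{\mathrm{pref}}
\newcommand{\Ptime}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\DP}{\mathbf{DP}}
\newcommand{\SigmaP}{\mathbf{\Sigma}_2^{\mathbf P}}
\newcommand{\diam}{\operatorname{diam}}

\title{A Short Proof of the Complexity Classification\\
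for Diversity in Abstract Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An argumentation framework is a directed graph of arguments and attacks, and its
extensions are the sets of arguments that can be accepted together. Fichte, Hecher,
Mahmood, and Wang measure the diversity of two extensions by the size of their
symmetric difference. They classify the complexity of deciding whether some pair has
diversity exactly, at least, or at most~$k$, and whether the maximum diversity is~$k$.

We give a short proof of their whole classification, starting from the standard
complete problems for $\NP$ and $\SigmaP$. Every lower bound comes from one of two
properties of a framework: it has two extensions at distance two, or its largest
distance takes the higher of two known values. Largest distances add under disjoint
union, so one argument gives all results on maximum diversity. The proof also settles
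the cases of these four questions that had remained unproved for naive, semi-stable,
stage, and preferred semantics.
\end{abstract}

\section{Introduction}

Abstract argumentation~\cite{Dung95} represents a dispute by a directed graph, called
an \emph{argumentation framework} (AF). A semantics selects the coherent positions in
the dispute, which are called \emph{extensions}. When there are several positions, one
wants to know how much they disagree. Fichte, Hecher, Mahmood, and Wang~\cite{FHMW26}
call two extensions \emph{$k$-diverse} if exactly $k$ arguments belong to just one of
them.

\begin{example}\label{ex:town}
A town considers projects $p,q,r$, where $q$ is in mutual conflict with $p$ and
with~$r$. A rival plan $B$ has three compatible measures, each in mutual conflict with
every project. The stable extensions are $\{q\}$, $\{p,r\}$, and~$B$. The most diverse
pair consists of $B$ and $\{p,r\}$, at distance $|B|+2$. So the maximum diversity
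reveals how many projects can be realized together.
\end{example}

The main result of~\cite{FHMW26} is a complexity classification of diversity problems.
Its proof tailors reductions to the individual problems and groups of semantics. The
longest part concerns maximum diversity, where several constructions encode two
formulas in one AF and compare their extensions case by case.

We avoid this analysis by preparing the formula before translating it, so that the
largest distance is known exactly on negative instances as well as on positive ones.
Instances can then be combined by placing them side by side.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item We reprove the classification of~\cite{FHMW26}, shown in Table~\ref{tab:results},
from two elementary translations of formulas. We assume no earlier result about
argumentation.
\item One graph, built as in Example~\ref{ex:town}, handles the exact and at-least
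problems for all five first-level semantics. One argument derives every $\DP$ and
$\DP_2$ lower bound.
\item The same reductions give the marked entries of the table. These include at-least
diversity of two arguments under preferred semantics, which is stated as open
in~\cite{FHMW26}.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lccccc}
\toprule
Problem & $\cf$ & $\nai$ & $\adm,\comp,\stab$ & $\semi,\stag$ & $\pref$\\
\midrule
at most $k$ (Ext) & in $\Ptime$ & $\NP$-c$^\dagger$ & $\NP$-c
  & $\SigmaP$-c$^\ddagger$ & $\SigmaP$-c$^\dagger$\\
at most $k$ (Arg) & in $\Ptime$ & $\NP$-c & $\NP$-c & $\SigmaP$-c & $\SigmaP$-c\\
exactly $k$ (Ext, Arg) & $\NP$-c & $\NP$-c & $\NP$-c & $\SigmaP$-c & $\SigmaP$-c\\
at least $k$ (Ext, Arg) & $\NP$-c & $\NP$-c & $\NP$-c & $\SigmaP$-c
  & $\SigmaP$-c$^\dagger$\\
maximum is $k$ (Ext, Arg) & $\DP$-c & $\DP$-c & $\DP$-c & $\DP_2$-c
  & $\DP_2$-c$^\dagger$\\
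\bottomrule
\end{tabular}
\caption{The classification, with $k$ part of the input. Ext concerns two distinct
non-empty extensions, and Arg concerns extensions containing two given arguments.
$\dagger$:~completeness is not established in~\cite{FHMW26}. $\ddagger$:~listed in the
overview table of~\cite{FHMW26}, but not covered by the theorem cited there.}
\label{tab:results}
\end{table}

\paragraph{Related Work.}
Distances between solutions have been studied for constraint
programs~\cite{HHOW05}, answer-set programs~\cite{EEEF13}, and propositional
formulas~\cite{BHMS15,GIKKOS24}. Dvo\v{r}\'ak and Dunne~\cite{DD17} survey the
complexity of argumentation.

Our building blocks are known. The graph translation is the classical reduction to
clique~\cite{Karp72}, in complemented form. Coste-Marquis, Devred, and
Marquis~\cite{CDM05} showed that several semantics coincide on such symmetric AFs. The
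literal translation is a trimmed form of the reductions of Dimopoulos and
Torres~\cite{DT96} and Dunne and Bench-Capon~\cite{DB02}. Its use for semi-stable and
stage semantics restates a reduction of Dvo\v{r}\'ak and Woltran~\cite{DW10} in terms
of clauses. Restricting an optimum to two values and then combining two instances is
the method of Papadimitriou and Yannakakis~\cite{PY84} for exact clique. Our reduction
for naive semantics adapts the hardness of recognizing \emph{relating edges}, that is,
edges forming the symmetric difference of two maximal independent
sets~\cite{BNZ07,LT09}.

From~\cite{FHMW26} we take the use of a block of arguments in conflict with all others,
of copies to enlarge distances, and of disjoint unions. Our variable $s$ in
Theorem~\ref{thm:second} corresponds to their auxiliary argument that attacks every
clause. Our contribution is to arrange these ingredients so that the case analyses are
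no longer needed.

\section{Preliminaries}

\paragraph{Complexity Classes.}
Reductions are polynomial-time many-one reductions. The class $\DP$ consists of the
differences $L_1\setminus L_2$ of languages in $\NP$, and $\DP_2$ of the differences of
languages in~$\SigmaP$. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement
holds and $0$ otherwise.

Formulas are in CNF over a declared set of variables, some of which may occur in no
clause. Clauses are sets of literals. A \emph{partial assignment} is a set of literals
without a complementary pair. An \emph{assignment to $X$} consists of one literal for
each variable in~$X$. A \emph{model} is an assignment to all variables that meets every
clause. For a set $\theta$ of literals, $\bar\theta$ is the set of their complements.

A \emph{counterexample} to $\Phi=\forall Y\exists Z\,\varphi$ is an assignment to $Y$
that extends to no model of~$\varphi$. Thus $\Phi$ is false iff it has a
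counterexample. We use two external facts: satisfiability (SAT) is
$\NP$-complete~\cite{Cook71}, and deciding whether such a $\Phi$ is false
(\emph{QBF falsity}) is $\SigmaP$-complete~\cite{Stockmeyer76,Wrathall76}.

\paragraph{Abstract Argumentation.}
An AF is a finite directed graph $F=(A,R)$, whose vertices are \emph{arguments} and
whose arcs are \emph{attacks}. The \emph{range} of $S\subseteq A$ consists of $S$ and
everything that $S$ attacks. The set $S$ \emph{defends} an argument if it attacks all
attackers of that argument. It is
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{conflict-free} ($\cf$) if it attacks none of its members;
\item \emph{admissible} ($\adm$) if it is conflict-free and defends its members;
\item \emph{complete} ($\comp$) if it is admissible and contains everything it defends;
\item \emph{stable} ($\stab$) if it is conflict-free and has range~$A$.
\end{itemize}
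The \emph{naive} ($\nai$) and \emph{preferred} ($\pref$) sets are the maximal
conflict-free and admissible sets, respectively. The \emph{stage} ($\stag$) and
\emph{semi-stable} ($\semi$) sets are those of maximal range among the conflict-free
and admissible sets, respectively. Maximality refers to inclusion. For each of these
eight semantics $\sigma$, the sets it selects are the \emph{$\sigma$-extensions}, and
they form the family~$\sigma(F)$.

A stable set attacks exactly the arguments outside it. Hence it defends exactly its own
members, and no proper superset is conflict-free. As its range is $A$, we obtain
\begin{equation}\label{eq:sandwich}
\stab(F)\subseteq\sigma(F)\subseteq\cf(F)\qquad\text{for all eight semantics }\sigma.
\end{equation}
We view an undirected graph as an AF by reading edges as mutual attacks. Its
conflict-free sets are the independent sets. Its naive sets are the maximal independent
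sets, and these are stable.

\section{Diversity in Abstract Argumentation}

\begin{definition}[following \cite{FHMW26}]
The \emph{distance} of two sets is $d(S,T)=|S\mathbin{\triangle}T|$. For an AF $F$ with
arguments $a,b$, let
\begin{align*}
D_\sigma(F)&=\{d(S,T)\mid S,T\in\sigma(F)\text{ distinct and non-empty}\},\\
D_\sigma(F,a,b)&=\{d(S,T)\mid S,T\in\sigma(F),\ a\in S,\ b\in T\}.
\end{align*}
\end{definition}

Each problem has an \emph{Ext} version, with input $(F,k)$ and $D=D_\sigma(F)$, and an
\emph{Arg} version, with input $(F,k,a,b)$ and $D=D_\sigma(F,a,b)$. The \emph{exact},
\emph{at-least}, and \emph{at-most} problems ask whether $D$ contains a number that is
$=k$, $\ge k$, and $\le k$, respectively. We call these six the \emph{existence
problems}. The two \emph{maximum problems} ask whether $k$ is the largest element
of~$D$.

\begin{theorem}[Classification]\label{thm:main}\leavevmode
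\begin{enumerate}
\item For $\sigma\in\{\cf,\nai,\adm,\comp,\stab\}$, the existence problems are
$\NP$-complete, except that the two at-most problems for $\cf$ are in~$\Ptime$. The
maximum problems are $\DP$-complete.
\item For $\sigma\in\{\semi,\stag,\pref\}$, the existence problems are
$\SigmaP$-complete and the maximum problems are $\DP_2$-complete.
\end{enumerate}
\end{theorem}

The proof is unchanged if the Arg versions also require $S\ne T$. It also covers the
maximum problem in which sets of arguments are prescribed in place of $a$ and~$b$:
singletons give the lower bound, and the upper bound is proved in the same way.

\section{Complexity of Reasoning about Diversity}

This section proves Theorem~\ref{thm:main}.

\paragraph{Membership.}
For the first five semantics, being an extension can be tested in polynomial time. For
the last three the test is in $\coNP$, since a set with a larger range, or a larger
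set, refutes maximality. Guessing two extensions puts the existence problems in $\NP$
and $\SigmaP$, respectively. The maximum is $k$ iff the at-least problem has answer yes
for $k$ and no for $k+1$. This gives membership in $\DP$ and~$\DP_2$.

\paragraph{Two Kinds of Reduction.}
If $\sigma(F)\ne\emptyset$, let $\diam_\sigma(F)$ be the largest distance between any
$S,T\in\sigma(F)$. Write $\sqcup$ for disjoint union, and let $K$ be the AF consisting
of two mutually attacking arguments $a,b$.

\begin{lemma}\label{lem:union}
If $F$ and $F'$ have $\sigma$-extensions, then
\begin{gather*}
\diam_\sigma(F\sqcup F')=\diam_\sigma(F)+\diam_\sigma(F'),\\
\max D_\sigma(F\sqcup K)=\max D_\sigma(F\sqcup K,a,b)=\diam_\sigma(F)+2.
\end{gather*}
\end{lemma}
\begin{proof}
Conflicts, defence, and range are evaluated separately in each part, and a set or its
range can be enlarged iff this can be done in one part. So the extensions of
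$F\sqcup F'$ are the unions of an extension of $F$ with one of $F'$, and distances add.
In $K$ the sets $\{a\}$ and $\{b\}$ are stable. By~\eqref{eq:sandwich}, the diameter of
$F\sqcup K$ is therefore $\diam_\sigma(F)+2$ and is attained by a pair $S\cup\{a\}$,
$T\cup\{b\}$. These sets are distinct and non-empty.
\end{proof}

\begin{definition}
Fix a semantics $\sigma$ and a language~$L$. The following maps take an instance $w$
and run in polynomial time.
\begin{itemize}
\item A \emph{near reduction} outputs an AF and two of its arguments $a,b$ that attack
each other. If $w\in L$, there are extensions $S\ni a$ and $T\ni b$ at distance~$2$. If
$w\notin L$, no two distinct non-empty extensions have distance at most~$2$.
\item A \emph{far reduction} outputs an AF $F$ with $\sigma(F)\neq\emptyset$ and a
number $r$ such that $\diam_\sigma(F)=r+c\,[w\in L]$. Here $c\ge1$ is a constant.
\end{itemize}
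\end{definition}

\begin{lemma}\label{lem:transfer}
A near reduction reduces $L$ to both at-most problems. A far reduction reduces $L$ to
both exact and both at-least problems.
\end{lemma}
\begin{proof}
For a near reduction take $k=2$. Since $a$ and $b$ conflict, any extensions $S\ni a$
and $T\ni b$ are distinct and non-empty. For a far reduction take $F\sqcup K$ and
$k=r+c+2$, and apply Lemma~\ref{lem:union}.
\end{proof}

\paragraph{Two Translations.}
All our near and far reductions start from the following AFs.

\begin{definition}
Let $\psi$ be a formula over $X$, and let $W\subseteq X$.
\begin{itemize}
\item The \emph{graph translation} $G(\psi)$ has a vertex $(C,\ell)$ for each clause
$C$ and literal $\ell\in C$. Two vertices are adjacent if they have the same clause or
complementary literals.
\item The \emph{literal translation} $F(\psi,W)$ has an argument for each literal over
$X$ and one for each clause. A literal attacks its complement and the clauses that
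contain it. A clause attacks itself and every literal over~$W$.
\end{itemize}
\end{definition}

For $\varphi=C_1\wedge\dots\wedge C_m$ and a fresh variable $t$, put
\[
\varphi^t=(C_1\vee t)\wedge\dots\wedge(C_m\vee t)\wedge(\bar t\,).
\]
The models of $\varphi^t$ are the models of $\varphi$ extended by~$\bar t$. Every
assignment containing $t$ satisfies all clauses of $\varphi^t$ but one.

\subsection{Conflict-free and Naive Semantics}

By~\eqref{eq:sandwich}, an upper bound on distances between conflict-free sets that is
attained by stable sets determines the diameter under every semantics. Our first
reduction is of this kind.

\begin{theorem}\label{thm:far}
SAT has a far reduction under each of the eight semantics. Hence the exact and at-least
problems are $\NP$-complete for $\sigma\in\{\cf,\nai,\adm,\comp,\stab\}$.
\end{theorem}
\begin{proof}
Let $\varphi$ have $m$ clauses and let $G=G(\varphi^t)$. An independent set of $G$
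chooses consistent literals from distinct clauses. So the largest size $\mu$ of such a
set is the largest number of clauses of $\varphi^t$ that can be satisfied together,
namely
\[
\mu=m+[\varphi\text{ is satisfiable}].
\]
Obtain $F$ by adding an independent set $B$ of $m+1$ vertices, each adjacent to all
of~$G$.

An independent set of $F$ lies in $G$ or in $B$, so it has size at most $m+1$. Two
subsets of $B$ have distance at most $m+1$. In any other pair, one set has size at most
$\mu$, so the distance is at most $m+1+\mu$. This bound is attained by $B$ and a largest
independent set of $G$, both of which are stable in~$F$. Thus
$\diam_\sigma(F)=2m+1+[\varphi\text{ is satisfiable}]$.
\end{proof}

\begin{theorem}\label{thm:naive}
SAT has a near reduction under naive semantics. Hence the at-most problems are
$\NP$-complete for $\nai$.
\end{theorem}
\begin{proof}
In $G(\varphi^t)$, let $b$ be the vertex of the clause $(\bar t\,)$, and add a vertex
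$a$ adjacent only to~$b$. Replace every vertex other than $a,b$ by three non-adjacent
copies with the same neighbours. A maximal independent set contains all three copies or
none, and it contains exactly one of $a,b$. So two distinct naive sets at distance at
most $2$ have the form $I\cup\{a\}$ and $I\cup\{b\}$, with $a,b\notin I$.

Suppose that such a pair exists. Since $b$ is adjacent to every occurrence of $t$, the
set $I$ contains none of them. Since $I\cup\{a\}$ is maximal, every occurrence of $t$
has a neighbour in $I$, which must come from the same clause. Thus $I$ chooses
consistent literals from all clauses of $\varphi$, and $\varphi$ is satisfiable.

Conversely, given a model of $\varphi$, choose one true literal in each clause of
$\varphi$, and let $I$ consist of all copies of the chosen occurrences. Then
$I\cup\{a\}$ and $I\cup\{b\}$ are maximal independent sets.
\end{proof}

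\begin{remark}\label{rem:cf}
The at-most problems for $\cf$ are in~$\Ptime$. Given a witness $S,T$, pick $a\in S$
and $b\in T$ (the given arguments in the Arg version) and, if $S\ne T$, an element of
$S\mathbin{\triangle}T$. Intersecting $S$ and $T$ with the set of picked arguments gives
another witness. So it suffices to try witnesses on at most three arguments.
\end{remark}

\subsection{Admissible, Complete, and Stable Semantics}

Among the existence problems, only the at-most problems remain for these semantics. We
first describe the extensions of the literal translation. Parts (2) and (3) are for the
next subsection.

\begin{lemma}\label{lem:literal}
Let $\psi$ be a formula over $X$ and let $W\subseteq X$. In $F(\psi,W)$:
\begin{enumerate}
\item The admissible sets are the partial assignments that contain no literal over $W$
or meet every clause. Every model of $\psi$ is stable.
\item The preferred extensions are the models of $\psi$ and the assignments to
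$X\setminus W$ that extend to no model.
\item If $W=\emptyset$, the semi-stable and the stage extensions are both exactly the
assignments to $X$ whose set of satisfied clauses is maximal.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Clauses attack themselves, so the conflict-free sets are the partial assignments.
Each literal defends itself against its complement. Only literals over $W$ have further
attackers, namely all clauses. A model attacks every clause and every literal outside
it.

(2) By (1), all models and all assignments to $X\setminus W$ are admissible, and every
admissible set lies in one of them. The statement lists the maximal members of this
family.

(3) By (1), all conflict-free sets are admissible, so the two semantics agree. The range
of a partial assignment consists of both literals of each assigned variable and the
clauses it meets. Assigning another variable enlarges the range. The ranges of
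assignments to all of $X$ differ only in their clauses.
\end{proof}

\begin{theorem}\label{thm:adm}
SAT has a near reduction for $\sigma\in\{\adm,\comp,\stab\}$. Hence the at-most problems
are $\NP$-complete for these semantics.
\end{theorem}
\begin{proof}
Let $X$ consist of the variables of $\varphi$ and a fresh variable~$u$. Take
$F(\varphi,X)$ with $a=u$ and $b=\bar u$, and apply Lemma~\ref{lem:literal}(1). If
$\varphi$ is satisfiable, two models differing only in $u$ are stable extensions at
distance~$2$. Otherwise no non-empty set is admissible.
\end{proof}

\subsection{Semi-stable, Stage, and Preferred Semantics}

The next lemma is all that we need to know about these three semantics.

\begin{lemma}\label{lem:qbf}
Let $\sigma\in\{\semi,\stag,\pref\}$. From $\Phi=\forall Y\exists Z\,\varphi$ with
$n=|Y|+|Z|$ variables, one can compute in polynomial time an AF $F_\Phi$ and sets $P,Q$
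of arguments such that:
\begin{enumerate}
\item For each model $\theta$ of $\varphi$, the set $\theta\cup P$ is an extension. If
$\Phi$ is true, there are no others.
\item For each counterexample $\alpha$, the set $\alpha\cup Q$ is an extension.
\item $\diam_\sigma(F_\Phi)\le2n+2$.
\end{enumerate}
Here $F_\Phi$ is a literal translation, $P$ contains no literal over $Y\cup Z$, the set
$Q$ is disjoint from $Y\cup\bar Y\cup\bar Z\cup P$, and $|P|+|Q|=|Z|+2$.
\end{lemma}
\begin{proof}
For semi-stable and stage semantics, let
\[
F_\Phi=F\Bigl(\varphi^t\wedge\bigwedge_{y\in Y}\bigl((y)\wedge(\bar y)\bigr),\
\emptyset\Bigr),\qquad P=\{\bar t\,\},\qquad Q=Z\cup\{t\}.
\]
By Lemma~\ref{lem:literal}(3), extensions are assignments to $n+1$ variables, which
gives~(3). Because of the unit clauses, assignments that differ on $Y$ satisfy
incomparable sets of clauses. So it suffices to compare the assignments extending a
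fixed assignment $\alpha$ to $Y$, and only on the clauses of~$\varphi^t$. If $\alpha$ is
not a counterexample, some of them satisfy all of $\varphi^t$, and exactly these are
maximal. This gives~(1). If $\alpha$ is a counterexample, none satisfies all of
$\varphi^t$. Then $\alpha\cup Q$, which misses just one clause of $\varphi^t$, is
maximal. This gives~(2).

For preferred semantics, let $P$ be a set of $|Z|+2$ fresh variables, and let
\[
F_\Phi=F\Bigl(\varphi\wedge\bigwedge_{p\in P}(p),\ Z\cup P\Bigr),\qquad Q=\emptyset.
\]
By Lemma~\ref{lem:literal}(2), the extensions are exactly the sets $\theta\cup P$ for
models $\theta$ of $\varphi$, and the counterexamples. This gives (1) and~(2). Two
extensions of the same kind have distance at most~$2n$. The sizes of two extensions of
different kinds sum to $n+|P|+|Y|=2n+2$. This gives~(3).
\end{proof}

\begin{theorem}\label{thm:second}
QBF falsity has a near and a far reduction for $\sigma\in\{\semi,\stag,\pref\}$. Hence
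all existence problems are $\SigmaP$-complete for these semantics.
\end{theorem}
\begin{proof}
Each reduction modifies $\Phi$ without changing its truth value and then
outputs~$F_\Phi$. After the modification, all notation refers to the modified formula.
Numbers refer to the items of Lemma~\ref{lem:qbf}.

\emph{Near reduction.} Add a fresh variable $u$ to~$Y$. Then, for each variable $x$,
including $u$, add a fresh copy $x'$ to $Z$ and the two clauses expressing
$x\leftrightarrow x'$ to~$\varphi$. The counterexamples are the old ones, extended by
either value of~$u$. Take $a=u$ and $b=\bar u$.

If $\Phi$ is false, two counterexamples differ only in $u$, and (2) turns them into
extensions at distance~$2$. If $\Phi$ is true, then by (1) distinct extensions have
distance at least $4$, since distinct models differ in some variable and in its copy.

\emph{Far reduction.} Add a fresh variable $s$ to $Y$ and to every clause of~$\varphi$.
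Now every assignment to $Y\cup Z$ that contains $s$ is a model.

If $\Phi$ is true, the diameter is at most $2n$ by~(1). Some model $\theta$ contains
$\bar s$, so $\bar\theta$ is a model too, and $d(\theta\cup P,\bar\theta\cup P)=2n$.

If $\Phi$ is false, take a counterexample~$\alpha$. It contains $\bar s$, so
$\bar\alpha\cup\bar Z$ is a model. By (1) and (2), the disjoint sets
$\bar\alpha\cup\bar Z\cup P$ and $\alpha\cup Q$ are extensions. Their distance is
$2|Y|+|Z|+|P|+|Q|=2n+2$, which is the diameter by~(3). Thus
$\diam_\sigma(F_\Phi)=2n+2\,[\Phi\text{ is false}]$.
\end{proof}

\subsection{Maximal Diversity}

The far reductions already contain the remaining lower bounds.

\begin{theorem}\label{thm:max}
Both maximum problems are $\DP$-complete for $\sigma\in\{\cf,\nai,\adm,\comp,\stab\}$
and $\DP_2$-complete for $\sigma\in\{\semi,\stag,\pref\}$.
\end{theorem}
\begin{proof}
Let $L$ be SAT in the first case and QBF falsity in the second. As $L$ is complete for
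$\NP$ or $\SigmaP$, deciding whether $w_1\in L$ and $w_2\notin L$ is hard for $\DP$ or
$\DP_2$, respectively. Put $e_i=[w_i\in L]$. Theorem~\ref{thm:far}
or~\ref{thm:second} provides $F_i$ and $r_i$ with $\diam_\sigma(F_i)=r_i+ce_i$. By
Lemma~\ref{lem:union}, the maximum diversity of
\[
F_1\sqcup F_1\sqcup F_2\sqcup K
\]
is $2r_1+r_2+2+c\,(2e_1+e_2)$ in both the Ext and the Arg version. It equals
$k=2r_1+r_2+2+2c$ iff $e_1=1$ and $e_2=0$.
\end{proof}

Theorems~\ref{thm:far}, \ref{thm:naive}, \ref{thm:adm}, \ref{thm:second},
and~\ref{thm:max}, together with Remark~\ref{rem:cf}, prove Theorem~\ref{thm:main}.

\section{Conclusion}

For the eight semantics considered here, every lower bound for exact, at-least, at-most,
and maximum diversity follows from a near or a far reduction. Adding a variable to each
clause fixes the diameter on both kinds of instance, and the hardness of maximum
diversity then follows by addition. The near reductions also show that all hard at-most
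problems are hard already for $k=2$. We have not classified the problem of deciding
whether the \emph{minimum} diversity equals $k$, which \cite{FHMW26} leaves for future
work.

\end{document}
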